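# Minimax Optimality of Empirical Bayes Regression for Multi-tissue eQTL Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-tissue eQTL studies regress the expression of a gene on $p$ genetic variants in each of $m$ tissues. Xue and Li proposed an empirical Bayes estimator whose prior mixes a point mass with a Gaussian distribution. They showed that it converges in probability to the Bayes oracle when $p$ and the prior are fixed and $m\to\infty$. In this paper, we determine the exact order of its worst-case excess Bayes risk. Under prediction loss, and with the number of individuals exceeding $p$ by a fixed proportion, this order is
$$\sigma^2\,\frac pm\,\log\Big(16+\frac mp\Big)\log\log\Big(16+\frac mp\Big),$$
and no estimator has a smaller one. The bound is nonasymptotic and allows any ratio of $p$ to $m$. It is uniform over the mixing weight, the prior mean, the prior variance and the noise variance, all unknown and unrestricted. It holds for the maximum likelihood plug-in estimator itself, without truncation, penalization or sample splitting.

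**Keywords:** Bayes risk, empirical Bayes, maximum likelihood, minimax regret, mixture model.

## 1. Introduction

Expression quantitative trait loci (eQTL) studies relate the expression of a gene to nearby single nucleotide polymorphisms (cis-SNPs). The GTEx project measures expression in several dozen tissues, each with a modest number of donors (GTEx Consortium, 2017), so it is natural to pool the tissues. Flutre et al. (2013) and Li et al. (2018) do so one SNP at a time. Xue and Li (2022) treat all $p$ cis-SNPs jointly. They give the $m$ tissue-specific coefficient vectors a common spike-and-slab prior and fit it by maximum likelihood. Their Theorem 1 states that the oracle posterior mean minimizes the Bayes risk and improves on ordinary least squares (OLS). Their Theorem 2 states that the fitted posterior mean converges in probability to the oracle as $m\to\infty$. The journal version (Xue and Li, 2026) reports asymptotic attainment of the minimum Bayes risk, and Chakraborty and Xue (2026) study linear shrinkage for a related model.

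However, convergence in probability gives no rate and does not bound the risk. It also keeps $p$ and the prior fixed. In applications $p$ can be comparable to $m$, and one estimator is run on thousands of genes, some of which are active in very few tissues or have very weak effects.

Rates for the excess Bayes risk, or regret, are known mainly for nonparametric priors with known noise variance. Jiang and Zhang (2009), Saha and Guntuboyina (2020) and Soloff, Guntuboyina and Sen (2025) analyze nonparametric maximum likelihood. Their bounds depend on the spread of the prior, and the multivariate ones contain powers of $\log m$ that grow with $p$. For bounded scalar priors the minimax regret has order $m^{-1}(\log m/\log\log m)^2$ (Polyanskiy and Wu, 2021; Chen and Wu, 2026). For sub-Gaussian priors of fixed scale and dimension it has order $m^{-1}(\log m)^{p+1}$ (Liu, 2026).

Closest to our setting, Zhang and Volgushev (2026) obtain regret $C/m$ at a fresh observation when the prior has finitely many atoms in a known compact set. Their constant depends on the set and on the dimension. Doss et al. (2023) obtain linear dependence on the dimension for finite mixtures with bounded means, but for density estimation. These results do not give a uniform regret bound for the model of Xue and Li, which has an unbounded mean and two unknown variances.

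In this paper, we find the minimax regret rate of that model and show that the estimator of Xue and Li attains it. There are three contributions. First, we bound its regret by a multiple of $(p/m)L\log L$, where $L=\log(16+m/p)$, over the entire parameter space. Second, we prove a matching lower bound for all estimators. Thus the parametric rate $p/m$ cannot be attained uniformly, although the model has only $p+3$ parameters. Third, we quantify the gain over OLS for the fitted estimator in finite samples.

## 2. The empirical Bayes regression model across multiple tissues

### 2.1. Empirical Bayes regression

Let $X$ be a fixed $n\times p$ genotype matrix of rank $p<n$. The model of Xue and Li (2022) is
$$Y^{(t)}=X\beta^{(t)}+\varepsilon^{(t)},\qquad \varepsilon^{(t)}\sim N_n(0,\sigma^2I_n),\qquad t=1,\dots,m.$$
Tissue $t$ is active, written $I^{(t)}=1$, with probability $\tau_1=1-\tau_0$. In that case $\beta^{(t)}\sim N_p(\beta,\eta(X^TX)^{-1})$. Otherwise $I^{(t)}=0$ and $\beta^{(t)}=0$. Tissues are independent, and errors are independent of indicators and coefficients. The parameter $\theta=(\tau_1,\beta,\eta,\sigma^2)$ ranges over
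$$\Theta=[0,1]\times\mathbb R^p\times[0,\infty)\times(0,\infty).$$
We include the boundary values of $\tau_1$ and $\eta$ so that the likelihood attains its maximum. With $\hat\beta^{(t)}$ the OLS estimator, the oracle estimator is
$$\bar\beta^{(t)}=E_\theta(\beta^{(t)}\mid Y)=P_\theta(I^{(t)}=1\mid Y^{(t)})\,\frac{\sigma^2\beta+\eta\hat\beta^{(t)}}{\sigma^2+\eta}.\tag{1}$$

### 2.2. Canonical form

For the analysis, put
$$Z_t=\frac{(X^TX)^{1/2}\hat\beta^{(t)}}{\sigma},\qquad b_t=\frac{(X^TX)^{1/2}\beta^{(t)}}{\sigma},\qquad S=\sum_t\frac{|Y^{(t)}-X\hat\beta^{(t)}|^2}{\sigma^2},$$
where $|\cdot|$ is the Euclidean norm. Then $Z_t-b_t\sim N_p(0,I_p)$. Also $S\sim\chi^2_q$ with $q=m(n-p)$, independently of the $Z_t$. The $Z_t$ are independent with density
$$f=\tau_0\phi_0+\tau_1\phi_1,\qquad \phi_i=N_p(\mu_i,s_iI_p),$$
where $\mu_0=0$, $s_0=1$, $\mu_1=(X^TX)^{1/2}\beta/\sigma$ and $s_1=1+\eta/\sigma^2$.

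A candidate parameter corresponds to a density
$$g=w_0g_0+w_1g_1,\qquad g_i=N_p(\nu_i,v_iI_p),\qquad \nu_0=0,\tag{2}$$
with $v_1\ge v_0>0$. We write $h_i=w_ig_i/g$ and $h_{ti}=h_i(Z_t)$. In these coordinates, rule (1) evaluated at the candidate is $Z_t+v_0\nabla\log g(Z_t)$, which is Tweedie's formula.

## 3. Parameter estimation and EM equations

The log-likelihood of a candidate, relative to the truth, is $\ell(g)+\ell_S(v_0)$, where
$$\ell(g)=\sum_t\log\frac gf(Z_t),\qquad \ell_S(v)=-\frac q2\log v-\frac S2\Big(\frac1v-1\Big).$$
A maximizer exists almost surely. Indeed, $S>0$ confines $v_0$ to a compact subset of $(0,\infty)$. We may then take $\nu_1$ in the convex hull of the data, and $v_1$ no larger than the maximum of $v_0$ and the squared diameter of that hull.

Let $\hat g$ be any global maximizer, chosen measurably and without regard to the order of the tissues. Hats denote its parameters. If $\hat w_1=0$ we set $\hat\nu_1=0$ and $\hat v_1=\hat v_0$, which does not change the fitted rule. The empirical Bayes estimator $\widetilde\beta^{(t)}$ is (1) evaluated at this maximizer.

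We use the identity behind the EM algorithm (Dempster, Laird and Rubin, 1977):
$$\ell(g)-\ell(\hat g)=Q(g)-Q(\hat g)+\mathcal K(g),\tag{3}$$
where
$$Q(g)=\sum_{t,i}\hat h_{ti}\log\{w_ig_i(Z_t)\},\qquad \mathcal K(g)=\sum_{t,i}\hat h_{ti}\log\frac{\hat h_{ti}}{h_{ti}}\ge0 .$$
By (3), $\hat g$ also maximizes $Q(g)+\ell_S(v_0)$. Put $k=\sum_t\hat h_{t1}$ and $F_i=\sum_t\hat h_{ti}|Z_t-\hat\nu_i|^2$. Maximizing in $w_1$, in $\nu_1$, in $v_1$, and in a common multiple of the two variances gives
$$\hat w_1=\frac km,\quad \hat\nu_1=\frac1k\sum_t\hat h_{t1}Z_t,\quad \hat v_1=\max\Big(\hat v_0,\frac{F_1}{pk}\Big),\quad \frac{F_0+S}{\hat v_0}+\frac{F_1}{\hat v_1}=mn.\tag{4}$$
The middle two equations apply when $k>0$.

## 4. Statistical properties

In this section, we state matching bounds on the regret. The proofs are in the Supplementary Materials. For a positive definite matrix $\Delta$, the Bayes risk and the regret of an estimator $\delta(Y)$ of $\beta^{(t)}$ are
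$$R_m(\delta)=E_\theta(\delta-\beta^{(t)})^T\Delta(\delta-\beta^{(t)}),$$
$$\operatorname{Reg}_\theta(\delta)=R_m(\delta)-R_m(\bar\beta^{(t)})=E_\theta(\delta-\bar\beta^{(t)})^T\Delta(\delta-\bar\beta^{(t)}).\tag{5}$$
Let
$$A=(X^TX)^{-1/2}\Delta(X^TX)^{-1/2},\qquad L=\log\Big(16+\frac mp\Big),\qquad r_{m,p}=\frac pm\,L\log L .$$
Prediction loss is the case $\Delta=X^TX$, for which $A=I_p$.

**Theorem 1.** *For each $\kappa>0$ there is a constant $C_\kappa$ with the following property. If $m\ge2$, $n\ge(1+\kappa)p$ and $mn\ge C_\kappa$, then for every $\theta\in\Theta$ and every $t$,*
$$\operatorname{Reg}_\theta(\widetilde\beta^{(t)})\le C_\kappa\,\sigma^2\lambda_{\max}(A)\,r_{m,p}.$$

For every design with $n>p$, Theorem 1 strengthens Theorem 2 of Xue and Li (2022) to convergence in mean square, with a rate that is uniform in the prior. The two mixture components may coincide or be arbitrarily far apart, and either weight may vanish. The next theorem shows that the rate cannot be improved.

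**Theorem 2.** *There is an absolute constant $c>0$ such that, for all $m\ge2$ and $n>p\ge1$,*
$$\inf_\delta\sup_{\theta\in\Theta}\frac{\operatorname{Reg}_\theta(\delta)}{\sigma^2}\ge c\Big\{\frac{\operatorname{tr}A}{m}+\lambda_{\max}(A)\,\frac{\min(p,m)}m\,L\log L\Big\}.$$
*This holds even if $\sigma$ is known and $\eta=0$. It also holds with the supremum restricted to $0<\tau_1<1$ and $\eta>0$.*

The two theorems immediately give the minimax rate.

**Corollary 1.** *Assume the conditions of Theorem 1, and that either $p\le m$ or $\Delta=X^TX$. Then, up to factors depending only on $\kappa$,*
$$\inf_\delta\sup_\theta\frac{\operatorname{Reg}_\theta(\delta)}{\sigma^2}\asymp\sup_\theta\frac{\operatorname{Reg}_\theta(\widetilde\beta^{(t)})}{\sigma^2}\asymp\lambda_{\max}(A)\,r_{m,p}.$$

The priors responsible for the logarithms have a rare active component with $|\mu_1|^2\asymp L$. There are $L^{cp}$ nearly orthogonal choices of this component, which produces the factor $p\log L$. This is the geometry behind Hartigan's (1985) divergent likelihood ratio. The further factor $L$ is the squared size of the effect. In particular, the compactness assumption in the $C/m$ bound of Zhang and Volgushev (2026) cannot be dropped, even for two atoms.

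We next compare the fitted estimator with OLS. Let $G(\theta)=\tau_0+\tau_1\sigma^2/(\sigma^2+\eta)$.

**Corollary 2.** *Under the conditions of Theorem 1,*
$$0\le G(\theta)\operatorname{tr}A-\frac{R_m(\hat\beta^{(t)})-R_m(\widetilde\beta^{(t)})}{\sigma^2}\le\lambda_{\max}(A)\big(3\sqrt{\tau_0\tau_1}+C_\kappa r_{m,p}\big).$$

Under prediction loss the OLS risk is $\sigma^2p$. The empirical Bayes estimator therefore removes a fraction $G(\theta)$ of that risk, up to an error of at most $3/(2p)+C_\kappa L\log L/m$. The number of tissues needed for this gain does not grow with $p$.

## 5. Discussion

We have shown that the estimator of Xue and Li is minimax rate optimal over the full parameter space. When $p$ is at least of the order of $m$, its worst-case prediction regret has order $\sigma^2p/m$, with no logarithmic loss.

Some questions remain. The constants are not explicit. Theorem 1 concerns a global maximizer of the likelihood, which the EM iterations need not find. We have treated complete data only, and the model with missing responses would require versions of our inequalities for non-spherical components.

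## Supplementary Materials

In Appendices A–C, the constants $C,c>0$ depend only on $\kappa$ and may change from line to line. We often use
$$L>e,\qquad me^{-L}\le p,\qquad \log m\le2pL,\qquad cmn\le q\le mn.$$
Put $v_\circ=\kappa/(2+2\kappa)$ and $v_*=v_\circ/e$. Let $\mathcal F$ be the set of densities (2) with $v_0,v_1\ge v_*$, in either order. Write $H^2(g,g')=\int(\sqrt g-\sqrt{g'})^2$ and $\psi(\lambda)=\lambda-1-\log\lambda$. Elementary calculus gives
$$(\lambda-1)^2\le2(1+\lambda)\psi(\lambda),\qquad |\log\lambda|\le C\{\psi(\lambda)^{1/2}+\psi(\lambda)\}.\tag{6}$$

Besides standard Gaussian, chi-square and binomial tail bounds and Fano's inequality, we use two published results.

* **Sign patterns** (Warren, 1968). If $N\ge d$, then $N$ real polynomials of degree at most $D$ in $d$ variables realize at most $(4eDN/d)^d$ sign vectors in $\{-1,1\}^N$.
* **Curve selection** (Łojasiewicz, 1965). Suppose a subset of $\mathbb R^d$ is defined by finitely many real analytic inequalities and has $x_0$ in its closure. Then there is a real analytic arc $x(s)$ with $x(0)=x_0$ that lies in the set for all small $s>0$.

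The scheme of discretization and affinity bounds follows Barron and Cover (1991), and the use of local entropy follows Le Cam (1973) and Birgé (1983). Bounding regret through Hellinger distance goes back to Jiang and Zhang (2009). Lemma 2 is a Bernstein inequality of the kind studied by Roytwarf and Yomdin (1997). For covering numbers of polynomial images, which arise in Lemma 4, see also Zhang and Kileel (2023).

### Appendix A. Dimension-free score inequalities

Put $c_0=v_*/16$ and $K_0=4/c_0$. For a vector $a$, write $|a|_*^2=\min(|a|^2,K_0L)$.

**Lemma 1.** *If $\phi,\phi'$ are spherical normal densities with variances at least $\underline v$, then*
$$\int\sqrt{\phi\phi'}\,\exp\{\underline v\,|\nabla\log(\phi/\phi')|^2/16\}\le1 .$$
*Consequently, for $g,g'\in\mathcal F$, $U=\log(g/g')$ and $\Lambda\ge0$,*
$$\int\sqrt{gg'}\,e^{c_0|\nabla U|^2/2}\,1\{|\nabla U|^2>K_0\Lambda\}\le2e^{-2\Lambda}.\tag{7}$$

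*Proof.* The first integral factorizes over coordinates, so take $p=1$. Let the variances be $v,v'$, let $a$ be the difference of the means, and put $\gamma=(v-v')/(v+v')$. Then $\sqrt{\phi\phi'}$ is a normal density multiplied by $(1-\gamma^2)^{1/4}e^{-a^2/\{4(v+v')\}}$. Under that density, $\nabla\log(\phi/\phi')$ is normal with mean $\pm2a/(v+v')$ and variance $2\gamma^2(1/v+1/v')\le4\gamma^2/\underline v$. The required exponential moment is thus at most $(1-\gamma^2/2)^{-1/2}e^{a^2/\{4(v+v')\}}$. The product of the two factors is at most 1.

For mixtures, $\nabla U=\sum_{i,j}h_ih_j'\nabla\log(g_i/g_j')$ and $\sqrt{gg'}\,h_ih'_j\le(w_iw_j'g_ig_j')^{1/2}$. Jensen's inequality gives $\int\sqrt{gg'}e^{c_0|\nabla U|^2}\le\sum_{i,j}(w_iw_j')^{1/2}\le2$, which implies (7). ∎

**Lemma 2.** *If $P(x)=\sum_{i=1}^4r_ie^{a_ix+a_i'x^2}$ has real coefficients with $|a_i|,|a_i'|\le K$, then $P(0)^2+P'(0)^2\le C(K)\int_0^1P^2$.*

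*Proof.* By homogeneity take $|r_i|\le1$, so that the coefficient vector $\omega$ ranges over a compact set. If the claim fails, the set
$$\Big\{(\omega,\epsilon):\int_0^1P_\omega^2<\epsilon\,\{P_\omega(0)^2+P_\omega'(0)^2\}\Big\}$$
has a point $(\omega_0,0)$ in its closure. Curve selection gives an analytic arc $(\omega(s),\epsilon(s))$ that starts there and enters the set. Along it, $P_{\omega(s)}=s^j\{P_*+O(s)\}$ in $C^1[0,1]$, for some $j\ge0$ and some nonzero entire function $P_*$. Dividing the defining inequality by $s^{2j}$ and letting $s\downarrow0$ gives $\int_0^1P_*^2=0$, a contradiction. ∎

**Lemma 3.** *There is $C_1=C_1(\kappa)$ such that, for $g,g'\in\mathcal F$, $\zeta=(g-g')/(g+g')$, $\Lambda\ge1$ and $a\ge0$,*
$$\int(g+g')\big(|\nabla\zeta|^2-C_1\Lambda a\big)_+\le C\Lambda\int(g+g')(\zeta^2-a)_++Ce^{-\Lambda}.\tag{8}$$
*Moreover,*
$$\int\sqrt{gg'}\,|\nabla\log(g/g')|_*^2\le CLH^2(g,g')+Ce^{-L}.\tag{9}$$

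*Proof.* Write $g+g'=\sum_i\varphi_i$ and $g-g'=\sum_i\pm\varphi_i$, with at most four nonzero weighted normal densities $\varphi_i$. By symmetry, it suffices to integrate against $\varphi_1$ over the region where $\varphi_1$ is the largest of them.

On this region put $r_i=\varphi_i/\varphi_1\le1$ and $d_i=|\nabla\log r_i|$. Call $i$ *steep* at $z$ if $d_i(z)^2>K_0\Lambda$, and let $E(z)=\sum_{i\text{ steep}}r_ie^{2d_i}$. Since $\varphi_1r_i^2\le\sqrt{\varphi_1\varphi_i}$, inequality (7) shows that the integral of $\varphi_1E^2$ over the region is at most $Ce^{-2\Lambda}$.

Fix $z$ and a unit vector $u$, and put $z_x=z+xu/\sqrt\Lambda$ for $0\le x\le1$. Then $r_i(z_x)=r_i(z)e^{a_ix+a_i'x^2}$, with $|a_i|\le d_i(z)/\sqrt\Lambda$ and $|a_i'|\le1/v_*$. The terms that are not steep at $z$, and their derivatives in $x$, are bounded by $C$. The steep terms and their derivatives are bounded by $CE(z)$.

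Let $P(x)$ be the signed sum of the terms that are not steep. Since $\zeta=\sum\pm r_i/\sum r_i$, $\sum r_i\ge1$ and $|\zeta|\le1$, we get
$$|P(x)|\le C\{|\zeta(z_x)|+E(z)\},\qquad \frac{|\partial_u\zeta(z)|}{\sqrt\Lambda}\le C\{|P(0)|+|P'(0)|+E(z)\}.$$
Lemma 2 now gives
$$|\partial_u\zeta(z)|^2\le C\Lambda\Big\{\int_0^1\zeta(z_x)^2dx+E(z)^2\Big\}.\tag{10}$$

At most two of the means are nonzero. Choose coordinates $z=(z_{(1)},z_{(2)},z_\perp)$ in which all means have $z_\perp=0$. Then $\zeta$ depends on $z_\perp$ only through its norm. Hence $|\nabla\zeta|^2$ is the sum of $|\partial_u\zeta|^2$ over three directions: the first two axes and $z_\perp/|z_\perp|$. If $p\le2$, only the $p$ axes are needed.

Let $v$ be the variance of $\varphi_1$. Call $z$ *typical* if its first two coordinates are within $2\sqrt{v\Lambda}$ of their means under $\varphi_1$ and $|z_\perp|\le\sqrt v(\sqrt p+2\sqrt\Lambda)$. The other points have $\varphi_1$-mass at most $5e^{-2\Lambda}$. By (10), they contribute at most $C\Lambda e^{-2\Lambda}$ to (8).

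For each of the three direction fields, $z\mapsto z_x$ is injective. At typical points its Jacobian satisfies $\varphi_1(z_x)\operatorname{Jac}(z)\ge c\varphi_1(z)$. This is immediate for the axes. For the radial field it holds because the logarithmic derivative of $\varrho^{p-3}e^{-\varrho^2/(2v)}$ satisfies
$$\frac{p-3}{\varrho}-\frac\varrho v\ge-C\sqrt\Lambda\qquad\text{for }0<\varrho\le\sqrt v(\sqrt p+2\sqrt\Lambda)+1.$$
Sum (10) over the directions, apply Jensen's inequality to $(\cdot-a)_+$, and change variables from $z$ to $z_x$. This proves (8).

For (9), let $U=\log(g/g')$, so that $\zeta=\tanh(U/2)$. Where $|U|>1$, use $\sqrt{gg'}\le C(\sqrt g-\sqrt{g'})^2$. Where $|U|\le1$, use $|\nabla U|\le C|\nabla\zeta|$, then (8) with $a=0$ and $\Lambda=L$, and finally $\int(g+g')\zeta^2\le2H^2(g,g')$. ∎

### Appendix B. A uniform inequality on a grid

Let $\rho=\rho_0/L^2$, where $\rho_0=\rho_0(\kappa)$ is sufficiently small. A *cell* is a finite subset of $\mathcal F$ with positive weights, any two members of which satisfy, for $i=0,1$,
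$$|\log(w_i/w_i')|\le\rho,\qquad \sqrt p\,|\log(v_i/v_i')|\le\rho,\qquad |\nu_i-\nu_i'|^2\le\rho^2\min(v_i,v_i').$$

**Lemma 4.** *Every cell $\mathcal C$ has a map $\pi:\mathcal C\to\mathcal C$ such that*
$$\sum_{g'\in\pi(\mathcal C)}e^{-mH^2(f,g')/4}\le L^{Cp}\tag{11}$$
*and, for each $g\in\mathcal C$, with $U=\log(g/\pi g)$,*
$$\int g\,\exp\{LU+L(|U|-1)_++|\nabla U|_*^2\}\le1+Ce^{-L}.\tag{12}$$

*Proof.* For $g,g'\in\mathcal C$ put $u_i=\log\{w_ig_i/(w_i'g_i')\}$. With $z=\nu_i'+\sqrt{v_i'}\,\xi$, $\lambda=v_i'/v_i$ and $a=(\nu_i-\nu_i')/\sqrt{v_i'}$,
$$u_i=\log\frac{w_i}{w_i'}-\frac p2\psi(\lambda)+\frac{1-\lambda}2(|\xi|^2-p)+\lambda a^T\xi-\frac\lambda2|a|^2 .$$
Under $g_i'$, every term has sub-exponential norm $O(\rho)$. Since $g/g'=\sum_ih_i'e^{u_i}$, Jensen's inequality and symmetry give
$$\int g_i'e^{c|u_i|/\rho}\le2,\qquad \int(g+g')\,e^{c|\log(g/g')|/\rho}\le8.\tag{13}$$
Put $r=e^{-L/2}/L$. Take a maximal $r$-separated subset of $\mathcal C$ in the metric $H$, and let $\pi g$ be a nearest point of it. Then $H(g,\pi g)\le r$.

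*Proof of (11).* Fix $g'\in\mathcal C$, let $D=\lceil1/\rho\rceil$, and define
$$P_g=\sum_ih_i'\sum_{l\le D}u_i^l/l!\in L^2(g').$$
Each $u_i$ is a linear combination of $1$, $|z|^2$ and the coordinates of $z$. Thus $P_g$ is a polynomial of degree at most $D$ in $d=2p+4$ coefficients. The Taylor remainder of $e^u$ is at most $2^{-D}e^{2|u|}$, so (13) gives $\|g/g'-P_g\|\le C2^{-D}$.

For $g,g''\in\mathcal C$, the functions $(g-g'')^2/g'$ and $(\sqrt g-\sqrt{g''})^2$ are comparable where both $g/g'$ and $g''/g'$ lie in $[1/e,e]$. By (13), their integrals elsewhere are at most $Ce^{-c/\rho}$. For small $\rho_0$ it follows that
$$cH(g,g'')\le\|P_g-P_{g''}\|\le CH(g,g'')\qquad\text{whenever }H(g,g'')\ge r.$$

Fix an integer $j\ge1$, and suppose that $M\ge2$ points of $\pi(\mathcal C)$ satisfy $mH^2(f,\cdot)\le jp$. Their mutual squared distances are at most $\min(2,4jp/m)\le Cje^{-L}$. Their images $x_1,\dots,x_M$ under $g\mapsto P_g$ are therefore $cr$-separated and have diameter at most $R=C\sqrt j\,Lr$.

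The vectors $(x_l-x_1,R)$ make pairwise angles of at least $cr/R$. A standard Gaussian linear functional on their span thus gives opposite signs to a given pair with probability at least $cr/R$. By a union bound, some $N=d+\lceil C\sqrt j\,L\log M\rceil$ functionals give the $M$ points distinct sign vectors. Each functional is a polynomial of degree at most $D$ in the $d$ coefficients. Warren's bound yields
$$M^{1/d}\le CD\sqrt j\,L\,(1+\log M^{1/d}),$$
so $M\le(jL)^{Cp}$. The left side of (11) is then at most $\sum_{j\ge1}(jL)^{Cp}e^{-(j-1)p/4}\le L^{C'p}$.

*Proof of (12).* Let $\Lambda=(2K_0+2)L$ and $O=\{|U|\le1/L,\ |\nabla U|\le1\}$. Where $|U|\le1$ and $|\nabla U|>1$, we have $|\nabla\tanh(U/2)|^2>0.15$. Apply (8) with $a=1/(10C_1\Lambda)$, followed by (13). For small $\rho_0$ this gives
$$\int_{O^c}g\le8e^{-c/(L\rho)}+C\Lambda e^{-c\sqrt a/\rho}+Ce^{-\Lambda}\le Ce^{-\Lambda}.$$
By Cauchy–Schwarz and (13), $\int_{O^c}g\,e^{2L|U|+K_0L}\le Ce^{-L}$. This bounds the contribution of $O^c$ to (12). It also bounds $|\int_OgL(1-e^{-U})|$, because $\int g(1-e^{-U})=0$.

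On $O$, the exponential in (12) is at most
$$1+L(1-e^{-U})+CL^2U^2+C|\nabla U|^2 .$$
Finally, $\int_OgU^2\le Cr^2$, and (9) gives $\int_Og|\nabla U|^2\le C(Lr^2+e^{-L})$. Since $L^2r^2=e^{-L}$, (12) follows. ∎

Let $\mathcal G$ consist of the $g\in\mathcal F$ for which, for some $j\in\{1,\dots,m-1\}$,
$$w_1=j/m,\qquad \sqrt{mn}\log v_0\in\mathbb Z,\qquad \sqrt j\log v_1\in\mathbb Z,\qquad \sqrt{j/v_1}\;\nu_1\in\mathbb Z^p.$$
For $y\ge p\log L$, let $\mathcal G(y)$ be the subset on which, for at least one $i\in\{0,1\}$,
$$\sqrt{mn}\,|\log v_0|\le e^y,\qquad \Big|\log\frac{v_1}{s_i}\Big|\le e^y,\qquad \frac{\min(j,p)}p\,\frac{|\nu_1-\mu_i|^2}{v_1}\le e^{y/p}.\tag{14}$$
These sets increase to $\mathcal G$.

A ball of radius $R\ge\sqrt p$ contains at most $(CR/\sqrt p)^p$ integer points. So $\mathcal G(y)$ has at most $e^{Cy}\sqrt j\max(1,j/p)^{p/2}$ members for each $j$. Hence $|\mathcal G(y)|\le e^{CLy}$.

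Moreover, $\mathcal G(y)$ can be partitioned into at most $e^{Cy}$ cells. The members with $j\le p$ number at most $e^{Cy}$ and serve as singletons. For $j>p$, cut the range of $\log(w_1/w_0)$ into intervals of length $\rho$, and those of $\log v_0$ and $\log v_1$ into intervals of length $\rho/\sqrt p$. This gives at most $Cp\rho^{-3}e^{2y}\log m\le e^{Cy}$ boxes. In each box, (14) allows the range of $\nu_1$ to be cut into $(Ce^{y/(2p)}/\rho)^p\le e^{Cy}$ pieces of the required diameter.

With $d_g=|\nabla\log(g_1/g_0)|$, define
$$J(g)=\sum_t|\nabla\log(g/f)|^2,\qquad M(g)=\sum_t\{\log(f/g)-9\}_+,$$
$$B(g)=\sum_t\log\Big[1+\min(h_0,h_1)\,e^{c_0d_g^2/2}\,1\{d_g^2>K_0L\}\Big].$$
Here and below, functions inside a sum over $t$ are evaluated at $Z_t$.

**Lemma 5.** *Let $y\ge p\log L$. With probability at least $1-4e^{-y}$, every $g\in\mathcal G(y)$ satisfies*
$$\ell(g)_++M(g)+\frac{J(g)+B(g)}L\le C\{y+\ell(g)_-\}.$$

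*Proof.* Define $\pi$ on each cell by Lemma 4. Put $g'=\pi g$ and $U=\log(g/g')$. For a small constant $c_1\le1/K_0$, let
$$\begin{aligned}
T_1(g')&=\tfrac12\ell(g')+\tfrac14\sum_t\{\log(f/g')-8\}_++\frac{c_1}L\sum_t|\nabla\log(g'/f)|_*^2,\\
T_2(g)&=\ell(g)+\sum_t\{LU+L(|U|-1)_++|\nabla U|_*^2\},\\
T_3(g)&=\tfrac12\ell(g)+\tfrac{c_0}2\sum_t|\nabla\log(g/f)|^2\,1\{|\nabla\log(g/f)|^2>K_0L\},\\
T_4(g)&=\ell(g)+B(g).
\end{aligned}$$
Each $Ee^{T_i}$ is the $m$th power of a single integral.

For $T_1$, on the set $\{f>e^8g'\}$ the integrand is at most $e^{-3}f\le(\sqrt f-\sqrt{g'})^2/8$. Elsewhere it is at most $\sqrt{fg'}\{1+2c_1|\nabla\log(g'/f)|_*^2/L\}$. Since $\int\sqrt{fg'}=1-H^2(f,g')/2$, inequality (9) with small $c_1$ gives
$$Ee^{T_1(g')}\le e^{p-mH^2(f,g')/4}.$$
By (11) and the count of cells, $T_1(\pi g)\le Cy$ for all $g\in\mathcal G(y)$, except with probability $e^{-y}$.

By (12) and (7), $Ee^{T_i(g)}\le(1+Ce^{-L})^m\le e^{Cp}$ for $i=2,3,4$. For $T_4$ we used $g\min(h_0,h_1)\le\sqrt{g_0g_1}$. Since $|\mathcal G(y)|\le e^{CLy}$, these three statistics are at most $CLy$ for all $g\in\mathcal G(y)$, except with probability $3e^{-y}$.

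In $2T_1(g')+T_2(g)/L$ the terms $\ell(g')$ cancel. Using $|a+b|_*^2\le2|a|_*^2+2|b|_*^2$, we obtain
$$(1+1/L)\,\ell(g)+\tfrac12M(g)+\frac cL\sum_t|\nabla\log(g/f)|_*^2\le Cy .$$
The bound on $T_3$ removes the truncation, and the bound on $T_4$ controls $B(g)$. ∎

### Appendix C. Proof of Theorem 1

Let
$$\mathcal L=\sum_t|\hat v_0\nabla\log\hat g-\nabla\log f|^2 .$$
By (5) and exchangeability, it suffices to prove $E\mathcal L\le CpL\log L$. We first round $\hat g$ to the grid, and then locate the rounded point.

**Lemma 6.** *If $\hat v_0\ge v_\circ$, there is $g\in\mathcal G$ such that $j=mw_1$ is a nearest point of $\{1,\dots,m-1\}$ to $k$, each $v_i$ is a grid value adjacent to $\hat v_i$, $|\nu_1-\hat\nu_1|^2\le pv_1/j$, and*
$$\ell(g)\ge\ell(\hat g)+\mathcal K(g)-Cp,\qquad J(\hat g)\le2J(g)+C\{p+L\mathcal K(g)+B(g)\}.\tag{15}$$

*Proof.* We have $|j-k|\le1$ and $k\le2j$. Changing the weight to $j/m$ lowers $Q$ by at most $m/\{j(m-j)\}\le2$.

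As a function of $\lambda=1/v_i$, $Q$ equals $\frac p2(\sum_t\hat h_{ti})\log\lambda-\frac12F_i\lambda$ plus a constant. Round $\lambda$ at random to one of its two adjacent grid values, preserving its mean. The expected decrease in $Q$ is at most $Cp\sum_t\hat h_{ti}$ times the squared mesh of $\log v_i$, which is at most $Cp$. Choose a value with no larger decrease. Then $v_i/\hat v_i\in[1/e,e]$, so $v_i\ge v_*$.

Finally, round $\hat\nu_1$ to a nearest lattice point. By (4), this lowers $Q$ by $k|\nu_1-\hat\nu_1|^2/(2v_1)\le p$. The first inequality in (15) now follows from (3).

For the second, write
$$\nabla\log(\hat g/g)=\sum_i\hat h_i\nabla\log(\hat g_i/g_i)+(\hat h_1-h_1)\nabla\log(g_1/g_0).$$
By (4), $F_0\le mn\hat v_0$ and $F_1\le pk\hat v_1$. Jensen's inequality therefore bounds the sum over $t$ of the squared first term by
$$\sum_iF_i(1/\hat v_i-1/v_i)^2+k|\nu_1-\hat\nu_1|^2/v_1^2\le Cp .$$

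Let $\mathcal K_t$ and $B_t$ be the $t$th summands of $\mathcal K(g)$ and $B(g)$. If $d_g(Z_t)^2\le K_0L$, Pinsker's inequality bounds the squared second term by $CL\mathcal K_t$. Otherwise, choose $i$ to minimize $h_{ti}$. The variational formula for relative entropy gives $\hat h_{ti}c_0d_g^2/2\le\mathcal K_t+B_t$, and Jensen's inequality gives $h_{ti}c_0d_g^2/2\le B_t$. Since $(\hat h_{t1}-h_{t1})^2\le\max(\hat h_{ti},h_{ti})$, the claim follows. ∎

From now on, $g$ is this rounded density and $V=M(g)+\mathcal K(g)$. Let $N_i$ be the number of tissues with $I^{(t)}=i$. Let $\mathcal A=\{N_1\ne1\}$ if $\eta>0$, and let $\mathcal A$ be the whole sample space if $\eta=0$.

**Lemma 7.** *Let $x\ge1$. Outside an event of probability $Ce^{-x}$, on $\mathcal A\cap\{\hat v_0\ge v_\circ\}$ we have $g\in\mathcal G(y)$ for all*
$$y\ge C\{p\log(L+V/p)+x+\log(1+\sqrt{mn}\,|\log\hat v_0|)\}.$$

*Proof.* When $I^{(t)}=i$, write $Z_t=\mu_i+\sqrt{s_i}\,\xi_t$. The $\xi_t$ are independent standard normal vectors. Put $\gamma_a=\log(em/a)+(p+x)/a$. The following hold together with probability at least $1-Ce^{-x}$.

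(a) For every set $T$ of $a\ge1$ tissues,
$$\Big|\frac1a\sum_{T}\xi_t\Big|^2\le C\gamma_a,\qquad\Big|\frac1a\sum_T|\xi_t|^2-p\Big|\le C(\sqrt{p\gamma_a}+\gamma_a).$$

(b) $N_i\log\{N_i/(em\tau_i)\}\le x$ whenever $N_i\ge1$.

(c) If $N_1\ge2$, the first two active tissues $t,t'$ satisfy
$$\min(|Z_t|^2,|Z_{t'}|^2,|Z_t-Z_{t'}|^2)\ge ps_1e^{-1-2x/p}.$$

Here (a) follows from chi-square tails and a union bound, and (b) is the binomial Chernoff bound. Statement (c) follows from $P(|\xi+u|^2\le p\epsilon)\le(e\epsilon)^{p/2}$, which holds for every shift $u$.

Put $\Gamma=(L+V/p)e^{x/p}>e$. By enlarging the constant in the statement, we may assume that $e^{y/p}$ exceeds any fixed power of $\Gamma$. The first condition in (14) is immediate, and we check the other two.

*Case $k\le1/2$.* Here $j=1$, and $\sum_t\log(\hat g/\hat g_0)\le-\sum_t\log(1-\hat h_{t1})\le1$. For the competitor $(1-1/m)\hat g_0+m^{-1}N_p(Z_t,\hat v_0I_p)$, the corresponding sum is at least $|Z_t|^2/(2\hat v_0)-\log m-1$. Since $\hat g$ is a maximizer, $|Z_t|^2\le CpL\hat v_0$ for all $t$. By (4) and Lemma 6,
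$$|\nu_1|^2/(pv_1)\le CL,\qquad|\log v_1|\le|\log\hat v_0|+\log(CL).$$
So (14) holds with $i=0$.

*Case $k>1/2$.* Now $j/2\le k\le2j$. Put $\alpha=\min(j,p)/p$, so that $1/p\le\alpha\le1$ and $\alpha/k\le2/p$. Choose $i$ with $k'=\sum_{I^{(t)}=i}\hat h_{t1}\ge k/2$. Set $\omega_t=\hat h_{t1}/k'$ if $I^{(t)}=i$, and $\omega_t=0$ otherwise.

If $M_t$ is the $t$th summand of $M(g)$, then $w_1g_1(Z_t)\ge h_{t1}e^{-9-M_t}\tau_i\phi_i(Z_t)$. Also $\hat h_{t1}\log(\hat h_{t1}/h_{t1})\le\mathcal K_t+\hat h_{t1}$, and Jensen's inequality gives $\sum_t\omega_t\log(1/\hat h_{t1})\le\log(N_i/k')$. Using (b) and $N_i\ge k/2$, we find
$$\sum_t\omega_t\log\frac{\phi_i}{g_1}\le10+\frac{2V}k+\log\frac{4N_i}{m\tau_i}\le C+\frac{2(V+x)}k\le\frac{C\Gamma}\alpha.\tag{16}$$
Put $\lambda=s_i/v_1$, $u=(\nu_1-\mu_i)/\sqrt{s_i}$, $\bar\xi=\sum_t\omega_t\xi_t$ and $\bar\chi=\sum_t\omega_t|\xi_t|^2$. Twice the left side of (16) equals
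$$p\psi(\lambda)+(\lambda-1)(\bar\chi-p)+\lambda|u-\bar\xi|^2-\lambda|\bar\xi|^2 .$$

Let $a=\max(1,\lfloor k/2\rfloor)\ge j/8$. Since $\omega_t\le1/a$, the vector $\omega$ is a convex combination of uniform distributions on sets of size $a$. Hence the bounds in (a) apply to $\bar\xi$ and $\bar\chi$. Moreover,
$$\alpha\gamma_a\le\alpha\log(8em/p)+\alpha\log(p/j)+8(1+x/p)\le C\Gamma.$$
By (6), $|\lambda-1||\bar\chi-p|\le p\psi(\lambda)/2+C(1+\lambda)\gamma_a$. Combining these bounds with $\alpha p\ge1$ gives
$$\psi(\lambda)+\alpha\,|\nu_1-\mu_i|^2/v_1\le C(1+\lambda)\Gamma.$$
In view of (6), this proves (14) once we show that $\lambda\le\Gamma^C$.

If $s_i=1$, then $\lambda\le1/v_*$. Otherwise $i=1$ and $\eta>0$, so $N_1\ge2$ on $\mathcal A$. By (c), some active tissue $t$ has $|Z_t-\nu_l|^2\ge\epsilon ps_1$ for both $l=0,1$, where $\epsilon=e^{-1-2x/p}/4$. Choose $l$ with
$$g_l(Z_t)\ge g(Z_t)\ge e^{-9-V}\tau_1\phi_1(Z_t),$$
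and put $\lambda'=s_1/v_l$. Taking logarithms and using (a) and (b),
$$\epsilon\lambda'-\log\lambda'\le\{18+2V+2\log(1/\tau_1)+|\xi_t|^2\}/p\le C\Gamma.$$
Since $\log\lambda'\le\epsilon\lambda'/2+\log(2/\epsilon)$, we get $\lambda'\le\Gamma^C$. Finally $v_0\le e^2v_1$, so $\lambda\le e^2\lambda'$. ∎

We complete the proof of Theorem 1 in three steps.

*Step 1: the event $\mathcal A\cap\{\hat v_0\ge v_\circ\}$.* Fix $x\ge1$ and put $y_0=p\log L+x$. Outside an event of probability $Ce^{-x}$, Lemma 7 applies, Lemma 5 applies for all integers $y\ge y_0$, and
$$|S-q|\le C(\sqrt{qx}+x),\qquad\sum_t|\nabla\log f|^2\le C(mp+x).$$
The last bound holds because $\nabla\log f(Z_t)=E(b_t-Z_t\mid Z_t)$, which gives $E\exp(|\nabla\log f(Z_t)|^2/4)\le2^{p/2}$.

Let $W=q\psi(1/\hat v_0)$. By (6) and $\hat v_0\ge v_\circ$,
$$\ell_S(\hat v_0)=-\frac W2-\frac{S-q}2\Big(\frac1{\hat v_0}-1\Big)\le-\frac W4+Cx,\qquad\sqrt{mn}\,|\log\hat v_0|\le C(1+W).$$
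Since $\ell(\hat g)+\ell_S(\hat v_0)\ge0$, inequality (15) gives
$$\ell(g)\ge W/4+\mathcal K(g)-C(p+x).$$

Let $y_*$ be the least integer $y\ge y_0$ with $g\in\mathcal G(y)$. Lemma 5 gives
$$W+V+\{J(g)+B(g)\}/L\le Cy_* .$$
Lemma 7 then gives $y_*\le Cy_0+Cp\log(1+Cy_*/p)$, and therefore $y_*\le Cy_0$. It follows that $W\le Cy_0$ and, by (15), $J(\hat g)\le CLy_0$.

By (6) and $p\log L\le Cq$, we have $\hat v_0\le Ce^{Cx/q}$ and $(1-1/\hat v_0)^2\le Cy_0/q$. Hence
$$\mathcal L\le2\hat v_0^2\Big\{J(\hat g)+(1-1/\hat v_0)^2\sum_t|\nabla\log f|^2\Big\}\le CL(p\log L+x)\,e^{Cx/q}.$$
When $mn$ exceeds a constant, the last exponent is at most $x/2$. Integrating over $x$ shows that this event contributes at most $CpL\log L$ to $E\mathcal L$.

*Step 2: the event $\{\hat v_0<v_\circ\}$.* On this event, (4) gives $S<q/2$ and
$$\hat v_0^2\sum_t|\nabla\log\hat g|^2\le\hat v_0^2\sum_iF_i/\hat v_i^2\le mn\hat v_0\le mn.$$
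As $S$ is independent of the $Z_t$, the contribution to $E\mathcal L$ is at most $4mnP(S<q/2)\le C$. Steps 1 and 2 prove the theorem when $\eta=0$.

*Step 3: exactly one active tissue, with $\eta>0$.* Let $\widetilde b_t$ and $\bar b_t$ be the fitted and oracle estimates of $b_t$, so that $\mathcal L=\sum_t|\widetilde b_t-\bar b_t|^2$. The oracle does at least as well as $Z_t1\{|Z_t|^2>T\}$ with $T=C\{p+\log(1/\tau_1)\}$. That rule has risk at most $2p+2T$ in an active tissue and at most $Cp\tau_1$ in an inactive one. Thus, for every parameter with $\tau_1>0$,
$$E|\bar b_t-b_t|^2\le C\tau_1\{p+\log(1/\tau_1)\}.\tag{17}$$

If $N_1=1$, at most one tissue other than $t$ is active. This last event is independent of tissue $t$ and has probability at most $e^{1-m\tau_1/4}$. Therefore
$$E\Big[\sum_t|\bar b_t-b_t|^2;\,N_1=1\Big]\le Cm\tau_1\{p+\log(1/\tau_1)\}e^{-m\tau_1/4}\le CpL.$$

Now condition on $N_1=1$ and on the value $b$ of the active effect. The data and effects then have the same law as under the parameter $(\tau_1,\mu_1,s_1)=(1/m,b,1)$ conditioned on $N_1=1$. Under that parameter, $P(N_1=1)\ge1/e$. Also $E\sum_t|\widetilde b_t-b_t|^2\le CpL\log L$, by (5), (17) and the case $\eta=0$. This bound is uniform in $b$, so under the original parameter
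$$E\Big[\sum_t|\widetilde b_t-b_t|^2;\,N_1=1\Big]\le CpL\log L.$$
The last two displays give $E[\mathcal L;N_1=1]\le CpL\log L$, which completes the proof. ∎

### Appendix D. Proofs of Theorem 2 and Corollary 2

*Proof of Theorem 2.* Take $\sigma=1$ and $\eta=0$. If $\tau_1=1$, the oracle estimate of $b_t$ is the common mean of $m$ normal vectors with identity covariance. The minimax regret over this submodel is $\operatorname{tr}A/m$, which gives the first term.

For the second term, first let $m/p\ge C_0$, where $C_0$ is a large absolute constant. Let $u$ be a top unit eigenvector of $A$, and put $R=\sqrt L/4$. By a volume argument, the ball with center $Ru$ and radius $R/4$ contains a set $\mathcal M$ of $\lceil(\sqrt R/4)^p\rceil$ points at mutual distance at least $\sqrt R$. Thus $\log|\mathcal M|\asymp p\log L$.

Put $\epsilon^2=\log|\mathcal M|/(4m)$. To $\mu\in\mathcal M$ assign the prior with $\mu_1=\mu$ and $\tau_1=\epsilon e^{-|\mu|^2/2}$. Its marginal density is
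$$f_\mu=(1-\tau_1+\epsilon E_\mu)\phi_0,\qquad E_\mu(z)=e^{\mu^Tz-|\mu|^2}.$$
In $L^2(\phi_0)$,
$$\langle E_\mu,E_{\mu'}\rangle=e^{-|\mu-\mu'|^2/2},\qquad\|E_\mu^2\|=e^{2|\mu|^2}\le e^{L/5}.$$
The chi-square divergence of $f_\mu$ from $\phi_0$ is at most $\epsilon^2$, and so is the Kullback–Leibler divergence. Fano's inequality shows that every rule for identifying a uniformly chosen $\mu\in\mathcal M$ errs with probability at least $1/2$.

The component of the oracle along $u$ is
$$o_\mu=\frac{(u^T\mu)\,\epsilon E_\mu}{1-\tau_1+\epsilon E_\mu}.$$
Since $\tau_1\le\epsilon\le Ce^{-L/2}\sqrt{\log L}$, for large $C_0$ we have
$$\|o_\mu-(u^T\mu)\epsilon E_\mu\|\le5R\epsilon^2e^{L/5}\le\epsilon R/4 .$$
For $\mu\ne\mu'$,
$$\|(u^T\mu)E_\mu-(u^T\mu')E_{\mu'}\|^2\ge\tfrac98R^2(1-e^{-R/2})\ge R^2.$$
Hence $\|o_\mu-o_{\mu'}\|\ge\epsilon R/2$.

Given any estimator of $b_t$, regard its component along $u$ as a function $\hat o$ of $Z_t$. This function is random through the other tissues and the residuals, which are independent of $Z_t$. Since $f_\mu\ge\phi_0/2$, the regret is at least $\frac12\lambda_{\max}(A)E\|\hat o-o_\mu\|^2$. Apply the Fano bound to the rule that selects the $o_\mu$ nearest to $\hat o$. For some $\mu$, the regret is then at least
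$$\lambda_{\max}(A)\,\epsilon^2R^2/64\ge c\,\lambda_{\max}(A)\,r_{m,p}.$$

If $m/p<C_0$, then $L$ is bounded, and it suffices to prove the bound $c\lambda_{\max}(A)$. For $m<C_0$ this follows from the first term. Otherwise, apply the construction above in a subspace of dimension $\lfloor m/C_0\rfloor$ that contains $u$.

Finally, (5) and Fatou's lemma show that the regret of a fixed estimator is lower semicontinuous in $\theta$. Restricting to $0<\tau_1<1$ and $\eta>0$ therefore does not lower the supremum. ∎

*Proof of Corollary 2.* Write $|a|_A^2=a^TAa$. Since $\nabla\log f(Z_t)$ is the conditional mean of $\nabla\log\phi_{I^{(t)}}(Z_t)$ given $Z_t$, identity (5) and the variance decomposition give
$$\frac{\operatorname{Reg}_\theta(\hat\beta^{(t)})}{\sigma^2}=E|\nabla\log f(Z_t)|_A^2=G(\theta)\operatorname{tr}A-\int\frac{\tau_0\tau_1\phi_0\phi_1}f\,\Big|\nabla\log\frac{\phi_1}{\phi_0}\Big|_A^2 .$$
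Use $f\ge2\sqrt{\tau_0\tau_1\phi_0\phi_1}$, the inequality $x\le(16/e)e^{x/16}$, and Lemma 1 with $\underline v=1$. The last integral then lies between $0$ and $3\sqrt{\tau_0\tau_1}\,\lambda_{\max}(A)$. Subtracting $\operatorname{Reg}_\theta(\widetilde\beta^{(t)})/\sigma^2$ and applying Theorem 1 proves the corollary. ∎
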